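\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newcommand{\R}{{\mathds R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\op}{{\rm op}}
\newcommand{\RR}{\mathcal R}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Bootstrap for Correlation Sums at Shrinking Radii and for the Correlation Dimension of Near Epoch Dependent Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The correlation dimension of a chaotic time series is estimated by counting pairs of observations at distance at most $r$. The usual limit theory for this $U$-statistic keeps $r$ fixed or assumes a density, although the dimension concerns singular measures and the limit $r\to0$. Under near epoch dependence with exponential rates, we prove that the correlation sums are jointly asymptotically normal at small radii, down to those with only polylogarithmically many close pairs. No density, scaling law or nondegeneracy is assumed. The nonoverlapping block bootstrap triples the variance of the degenerate part, and a corrected version is strongly consistent. This gives simultaneous confidence bands for the correlation plot. Under a second order scaling law, we obtain confidence intervals for the dimension and, up to logarithms, the minimax rate of its estimation.
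\end{abstract}

\noindent{\itshape keywords:} near epoch dependence, $U$-statistics, block bootstrap, correlation dimension

\section{Introduction}

\subsection{Dependent Random Variables}

An orbit of a deterministic map is not strongly mixing in general, since its first point determines all later ones. Often it can still be approximated by finite pieces of a mixing sequence of symbols. We fix a norm $|\cdot|$ on $\R^d$.

\begin{definition}
Let $(X_t,Z_t)_{t\in\mathds Z}$ be stationary with $X_t\in\R^d$, and let $\mathcal F_i^j=\sigma(Z_i,\ldots,Z_j)$.
\begin{enumerate}
\item $(Z_t)$ is absolutely regular if $\beta(l)=E\sup_{A\in\mathcal F_l^\infty}|P(A|\mathcal F_{-\infty}^0)-P(A)|\to0$.
\item $(X_t)$ is near epoch dependent on $(Z_t)$ if $a_l=E|X_0-E(X_0|\mathcal F_{-l}^l)|\to0$.
\end{enumerate}
\end{definition}

Throughout the paper we assume that, for some $c>0$,
\begin{equation}\label{decay}
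a_l+\beta(l)=O(e^{-cl}).
\end{equation}

\begin{example}
Condition (\ref{decay}) holds for H\"older observables of a mixing Axiom A system with a Gibbs measure (Bowen \cite{bow}), and of a weakly mixing piecewise expanding interval map with its absolutely continuous invariant measure (Hofbauer, Keller \cite{hof}). It carries over to delay vectors of fixed length.
\end{example}

\subsection{Correlation Sums}

Let $\mu$ be the law of $X_0$, let $h_r(x,y)=\mathds 1_{\{|x-y|\le r\}}$, and let $\mu_r(x)=\int h_r(x,y)\,d\mu(y)$ be the mass of the ball around $x$.

\begin{definition}
The correlation integral is $C(r)=\int\mu_r\,d\mu$. The correlation dimension is $D=\lim_{r\to0}\log C(r)/\log r$, if the limit exists. The correlation sum with window $w$ is
\[
C_n(r)=\binom{n-w}{2}^{-1}\sum_{1\le i<j\le n,\ j-i>w}h_r(X_i,X_j).
\]
\end{definition}

Grassberger and Procaccia \cite{gra} estimate $D$ by a slope of $\log C_n(r)$ against $\log r$. The window is due to Theiler \cite{th1}. The Hoeffding decomposition of the kernel is
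\[
h_r(x,y)=C(r)+h^{(1)}(x)+h^{(1)}(y)+h^{(2)}(x,y),\qquad h^{(1)}=\mu_r-C(r).
\]
Replacing $h_r$ by $h^{(2)}$ in $C_n(r)$ defines the degenerate part $Q_n(r)$.

For fixed $r$, Denker and Keller \cite{den} proved a central limit theorem, and Borovkova et al.\ \cite{bor} a functional version. These results do not give error bars for $D$, because a slope at a fixed radius has a bias that does not vanish. For shrinking radii, Serinko \cite{ser} proved consistency, and Chazottes et al.\ \cite{chz} bounded the variance of smoothed sums. Central limit theorems are known when $\mu$ has a density and the data are independent \cite{jam} or $m$-dependent \cite{kal}. Fan and Li \cite{fan} treat varying degenerate kernels of absolutely regular data. Other dimension estimators were studied by Mikosch and Wang \cite{mik} and by Keller \cite{kel}.

Error bars are often derived by treating all distances as independent (Takens \cite{tak}, Smith \cite{smi}). Theiler \cite{th2} pointed out that this ignores the linear part. As $r\to0$, either part of the decomposition can dominate, and which one does depends on the unknown fine structure of $\mu$.

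\subsection{Block Bootstrap}

Dehling and Wendler \cite{deh} justified the block bootstrap for $U$-statistics of mixing data. Sharipov and Wendler \cite{sha} proved the strong consistency of Carlstein's \cite{car} nonoverlapping block bootstrap under near epoch dependence. The Grassberger--Procaccia estimator is one of their motivating examples, but their kernel is fixed.

We use $k$ blocks of length $p=\lfloor n/k\rfloor-w$, namely $B_a=(a-1)(p+w)+\{1,\ldots,p\}$. With $\nu=p^2\binom k2$, put
\[
H_{ab}(r)=\sum_{i\in B_a}\sum_{j\in B_b}h_r(X_i,X_j),\qquad \hat C_n(r)=\frac1\nu\sum_{a<b}H_{ab}(r).
\]
Let $\hat H_{ab}(r)=H_{ab}(r)-p^2\hat C_n(r)$ for $a\ne b$, and $\hat H_{aa}(r)=0$. For independent uniform indices $I_1,\ldots,I_k\in\{1,\ldots,k\}$, the centered bootstrap statistic is
\[
T_n^\star(r)=\frac1\nu\sum_{a<b}\hat H_{I_aI_b}(r).
\]
This is the plug-in bootstrap of \cite{sha}, except that the blocks are separated by gaps and that a block paired with a copy of itself receives the average count.

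We show that $C_n$ is approximately Gaussian whatever the structure of $\mu$ (Theorem \ref{th1}), identify and correct the error of the bootstrap (Theorem \ref{th2}), and apply this to $D$ (Theorems \ref{th3} and \ref{th4}). As far as we know, no central limit theorem or bootstrap result for $C_n(r)$ with $r\to0$ was available for dynamical systems with a singular invariant measure.

The main new step is Lemma \ref{key}. A non-Gaussian limit would need a ball of large mass. Such a ball contains a large set of mutually close points, and this set makes the variance so large that the influence of the ball is negligible again.

Several other ideas are borrowed. The inflation of the bootstrap variance by a factor three was found by Cattaneo et al.\ \cite{cat} for kernel estimators of independent data. Section \ref{general} combines ideas of Chatterjee \cite{ch1,ch2} with the smoothing of Chernozhukov et al.\ \cite{cck}. Imai and Koike \cite{ima} give related approximations for $U$-statistics of independent data.

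\section{Main Results}

We denote by $K$ a constant that may change from line to line and, unless stated otherwise, depends only on $d$. All bounds are meant for large $n$. Let
\[
m=\lceil\log^4n\rceil,\qquad w=3m,\qquad \varepsilon=\exp(-\log^{7/2}n),\qquad k=k(n)\ge w^{40}.
\]
A radius $r$ is called \emph{admissible} if
\begin{gather}
k^{10}n^{-2}\le C(r)\le k^{-10},\label{range}\\
C(r+\varepsilon)-C(r-\varepsilon)\le\exp(-\log^3n).\label{shell}
\end{gather}
For $k=w^{40}$, (\ref{range}) is the whole range $n^{-2}\ll C(r)\ll1$ up to powers of $\log n$, which we have not optimized.

Condition (\ref{shell}) is very mild. Its left side has integral at most $2\varepsilon$ in $r$, so for every $\mu$ it fails only on a set whose Lebesgue measure is smaller than any power of $1/n$. For the maximum norm it holds for all $r$ if the coordinates of $X_0$ have H\"older continuous distribution functions.

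Let $\RR=\RR_n$ be any nonempty deterministic set of at most $n^2$ admissible radii. We regard $C_n$, $C$ and $T_n^\star$ as vectors indexed by $\RR$ and write
\begin{gather*}
\Gamma(r,r')=\Cov(C_n(r),C_n(r')),\qquad \sigma^2(r)=\Gamma(r,r),\\
\Gamma_2(r,r')=\Cov(Q_n(r),Q_n(r')).
\end{gather*}
For random vectors let $\rho(V,V')=\sup_A|P(V\in A)-P(V'\in A)|$, where $A$ runs through all products of intervals. We write $\rho^\star$ if the law of $V$ is taken conditionally on the data.

\subsection{Gaussian Approximation for Correlation Sums}

\begin{theorem}\label{th1}
Under (\ref{decay}),
\[
\rho\big(C_n-C,\,N(0,\Gamma)\big)\le Kk^{-1/80}.
\]
In particular, $(C_n(r_n)-C(r_n))/\sigma(r_n)\to N(0,1)$ in distribution for every sequence of admissible radii. Moreover,
\begin{equation}\label{varb}
\frac{C(r)}{2n^2}\le\sigma^2(r)\le Kw\frac{C(r)^{3/2}}{n},\qquad r\in\RR.
\end{equation}
\end{theorem}

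A logarithmic factor in the lower bound of (\ref{range}) cannot be avoided.

\begin{example}
Cut the integers into runs by independent fair coins. On a run of length $l$ let $X_t=8^{-l}(1+U)$, with a new uniform $U\in[0,1]$ for each run. Then (\ref{decay}) and (\ref{shell}) hold. For $j=\lceil\log_2n\rceil+4$ and $r=8^{-j}$ we have $C(r)\ge(j2^{-j-1})^2$, so $n^2C(r)\ge K^{-1}\log^2n$.

Two runs can have $r$-close values only if their lengths are equal or both at least $j$. This gives a probability of at most $6\cdot4^{-j}$ for each pair of runs, or $2^{1-j}$ if one of them contains time $1$. The sum over the first $n$ runs is below $1/4$, and a run longer than $w$ occurs in the sample with probability $o(1)$. So $P(C_n(r)=0)\ge1/2$, and there is no normal limit.
\end{example}

\subsection{Bootstrap for Correlation Sums}

With $\hat R_a(r)=\sum_b\hat H_{ab}(r)$, define
\[
\hat A(r,r')=\frac1{\nu^2}\sum_a\hat R_a(r)\hat R_a(r'),\qquad
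\hat B(r,r')=\frac1{\nu^2}\sum_{a<b}\hat H_{ab}(r)\hat H_{ab}(r').
\]
Put $\hat\Gamma=\hat A-\hat B$ and $\hat\sigma^2(r)=\hat\Gamma(r,r)$. Let $\tilde\Gamma$ be a measurably chosen positive semidefinite matrix minimizing $\max_{r,r'\in\RR}|\tilde\Gamma-\hat\Gamma|(r,r')/(\hat\sigma(r)\hat\sigma(r'))$. The \emph{corrected bootstrap} draws $G_n^\star$ from $N(0,\tilde\Gamma)$.

\begin{theorem}\label{th2}
Under (\ref{decay}), almost surely
\begin{gather}
\max_{r,r'\in\RR}\frac{|\hat\Gamma(r,r')-\Gamma(r,r')|}{\sigma(r)\sigma(r')}=O(k^{-1/8}),\label{b1}\\
\rho^\star\big(T_n^\star,\,N(0,\Gamma+2\Gamma_2)\big)\to0,\label{b2}\\
\rho^\star\big(G_n^\star,\,C_n-C\big)\to0.\label{b3}
\end{gather}
If $0<\alpha<1$ and $c^\star$ is the conditional $(1-\alpha)$-quantile of $\max_{r\in\RR}|G_n^\star(r)|/\hat\sigma(r)$, then
\begin{equation}\label{band}
P\big(|C_n(r)-C(r)|\le c^\star\hat\sigma(r)\text{ for all }r\in\RR\big)\to1-\alpha.
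\end{equation}
\end{theorem}

Since the band is simultaneous, a scaling region within $\RR$ may be chosen after looking at the plot.

\begin{remark}
By (\ref{b2}), the plug-in bootstrap is consistent at $r_n$ if and only if $\Gamma_2(r_n,r_n)=o(\sigma^2(r_n))$. For the doubling map on $[0,1]$, the linear part has variance $O(wr^3/n)$, while $\sigma^2(r)\ge r/(2n^2)$. So for $r_n=n^{-\gamma}$ with $1/2<\gamma<2$, the bootstrap limit has three times the correct variance.
\end{remark}

\subsection{Inference for the Correlation Dimension}

To pass from $C$ to $D$ one has to control the bias. We assume that, for some $\lambda\in(0,1)$ and $D,\eta,L>0$,
\begin{equation}\label{scal}
C(1)\ge\frac1L,\qquad\Big|\log\frac{C(\lambda^{j+1})}{C(\lambda^j)}-D\log\lambda\Big|\le L\lambda^{\eta j},\quad j\ge0.
\end{equation}
If $C(r)=cr^D(1+O(r^\eta))$, this holds for every $\lambda$. It also allows a prefactor which is periodic in $\log r$ with period $\log\lambda$.

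\begin{example}
Let $X_{t+1}=3X_t\bmod1$ on the middle third Cantor set, and let $\mu$ be the Gibbs measure of any normalized H\"older potential $\phi$. Then (\ref{decay}) holds. Cylinder masses decay exponentially, so (\ref{shell}) holds for all $r$. With $\phi_j$ denoting Birkhoff sums and $u$ running through words of digits,
\[
C(3^{-j})=\sum_{|u|=j}\mu[u]^2=\iint\sum_{|u|=j}e^{\phi_j(ux)+\phi_j(uy)}\,d\mu(x)\,d\mu(y).
\]
Write $u=u'u''$ with $|u''|=\lfloor j/2\rfloor$. Summing over $u'$ gives the factor $\mathcal L^{|u'|}1(u''x)$ up to an exponentially small relative error, where $\mathcal L$ is the transfer operator of $2\phi$. By the Ruelle--Perron--Frobenius theorem \cite{bow}, one more letter in $u'$ multiplies this factor by the leading eigenvalue, again up to such an error. Hence (\ref{scal}) holds with $\lambda=1/3$.
\end{example}

Define the slope $\hat D(r)=\log(C_n(\lambda r)/C_n(r))/\log\lambda$ and
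\[
\hat s^2(r)=\Big(\frac{\hat\sigma^2(r)}{C_n(r)^2}-\frac{2\hat\Gamma(r,\lambda r)}{C_n(r)C_n(\lambda r)}+\frac{\hat\sigma^2(\lambda r)}{C_n(\lambda r)^2}\Big)_+,\qquad
\hat e(r)=\frac{\hat\sigma(r)}{C_n(r)}+\frac{\hat\sigma(\lambda r)}{C_n(\lambda r)}.
\]

\begin{theorem}\label{th3}
Assume (\ref{decay}), (\ref{scal}), and (\ref{shell}) for all $r$. Let $k=w^{40}$ and $k^{11}\le t_n\le n^\kappa$ for some $\kappa<4\eta/(D+2\eta)$. Let $U$ be uniform on $[1,2]$ and independent of the data, and let $\hat r$ be the smallest $\lambda^j$ with $n^2C_n(\lambda^j)\ge Ut_n$. If $z$ is the standard normal $(1-\alpha/2)$-quantile, then
\[
\liminf_{n\to\infty}P\Big(|\hat D(\hat r)-D|\le\frac{z}{|\log\lambda|}\Big(\hat s(\hat r)+\frac{\hat e(\hat r)}{\log n}\Big)\Big)\ge1-\alpha.
\]
The interval has length $O_P(\sqrt w\,t_n^{-1/4})$. Its coverage tends to $1-\alpha$ if the correlation of $C_n(r)$ and $C_n(\lambda r)$ stays bounded away from $1$ for the radii $r=\lambda^j$ with $n^2C(r)\asymp t_n$.
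\end{theorem}

The choice $t_n=\exp(\sqrt{\log n})$ is valid for all $D$ and $\eta$.

\begin{theorem}\label{th4}
\begin{enumerate}
\item Assume (\ref{decay}), (\ref{scal}), and (\ref{shell}) for all $r$. Let $\tilde r$ be the smallest $\lambda^j$ with $n^2C_n(\lambda^j)\lambda^{4\eta j}\ge1$. Then
\[
\hat D(\tilde r)-D=O_P\big(n^{-2\eta/(D+4\eta)}\log^2n\big).
\]
This is uniform over processes which satisfy the assumptions with common constants and have $D$ in a compact subset of $(0,\infty)$.
\item Let $D,\eta>0$ with $D+\eta<d$. There are $L,c>0$ and laws $\mu$, $\mu^{(n)}$ satisfying (\ref{shell}) and (\ref{scal}), with dimensions $D$ and $D+cn^{-2\eta/(D+4\eta)}$, whose $n$-fold products have total variation distance at most $1/2$. So no estimator has an error $o_P(n^{-2\eta/(D+4\eta)})$ uniformly, even for independent data.
\end{enumerate}
\end{theorem}

\begin{remark}
If the $\binom n2$ distances were independent, the optimal rate would be $n^{-2\eta/(D+2\eta)}$ (Hall, Welsh \cite{hal}). By the second part, this heuristic promises more than any method can achieve.
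\end{remark}

\section{Preliminary Results}

\subsection{Coupling, Moment and Anticoncentration Inequalities}

\begin{lemma}[Berbee \cite{ber}]\label{berbee}
Let $V_1,\ldots,V_j$ be random vectors such that the absolute regularity coefficient between $(V_1,\ldots,V_{i-1})$ and $V_i$ is at most $\beta$ for all $i$. On an enlarged probability space there are independent $\tilde V_i$, distributed as $V_i$, with $P(\tilde V_i\ne V_i\text{ for some }i)\le j\beta$.
\end{lemma}

\begin{lemma}\label{mom}
Let $\xi_1,\ldots,\xi_n$ be i.i.d.\ and $q\ge2$.
\begin{enumerate}
\item (Marcinkiewicz--Zygmund, Bernstein) If $Eg(\xi_1)=0$, then
\[
\Big\|\sum_ig(\xi_i)\Big\|_q\le K\min\big\{\sqrt{qn}\|g\|_q,\ q(\sqrt n\|g\|_2+\|g\|_\infty)\big\}.
\]
\item (Gin\'e et al.\ \cite[Theorem 3.3]{gin}, with decoupling \cite{pen}) If $g$ is symmetric and $Eg(x,\xi_1)=0$ for all $x$, then for any real array $c=(c_{ij})$
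\[
\Big\|\sum_{i<j}c_{ij}g(\xi_i,\xi_j)\Big\|_q\le Kq^2\Big(\|c\|_2\|g\|_2+\|c\|_\infty\big(\sqrt n\sup_x\|g(x,\cdot)\|_2+\|g\|_\infty\big)\Big).
\]
\item (Boucheron et al.\ \cite[Theorems 2 and 4]{bou}) Let $V$ be a function of $\xi_1,\ldots,\xi_n$, and let $V^{(i)}$ result from replacing $\xi_i$ by an independent copy. If a random variable $\Lambda$ satisfies $\sum_i(V-V^{(i)})_+^2\le\Lambda^2$ and $\max_i|V-V^{(i)}|\le\Lambda$, then $\|V-EV\|_q\le Kq\|\Lambda\|_q$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Nazarov, see {\cite[Lemma A.1]{cck}}]\label{naz}
Let $G$ be a centered Gaussian vector in $\R^N$, $N\ge2$, with all variances at least $1/5$. For $x\in\R^N$ and $t>0$, with inequalities read coordinatewise,
\[
P(G\le x+t)-P(G\le x)\le Kt\sqrt{\log N}.
\]
\end{lemma}

We also use $\|\max_{u\le N}|V_u|\|_q\le N^{1/q}\max_u\|V_u\|_q$ without comment.

\subsection{General Propositions for $U$-Statistics}\label{general}

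Let $Y_a,Y_a'$, $a\ge1$, be i.i.d.\ with values in any measurable space, and let $q\ge4$ and $3\le k\le e^q$. For a symmetric kernel $f$ with mean zero, write $f(x,y)=f_1(x)+f_1(y)+f_2(x,y)$ for its Hoeffding decomposition. Put $f_{ab}=f(Y_a,Y_b)$ and
\[
S(f)=\sum_{a<b\le k}f_{ab},\qquad R_a(f)=\sum_{b\le k,\,b\ne a}f_{ab},\qquad \Delta_a(f)=R_a(f)-\sum_{b\le k,\,b\ne a}f(Y_a',Y_b).
\]
Thus $\Delta_a(f)$ is the change of $S(f)$ when $Y_a$ is resampled. Orthogonality gives
\begin{align}
\Var S(f)&=k(k-1)^2Ef_1^2+\tbinom k2Ef_2^2,\label{o1}\\
E\sum_aR_a(f)R_a(f')&=\Cov(S(f),S(f'))+E\sum_{a<b}f_{ab}f'_{ab}.\label{o2}
\end{align}
It also gives $E\sum_{a<b}f_{ab}^2\le\Var S(f)$ and $E\sum_a\Delta_a(f)^2\le4\Var S(f)$.

\begin{definition}
Let $F$ be the matrix $(f_{ab})_{a,b\le4k}$ with zero diagonal. The kernel $f$ is $\Theta$-flat if
\[
\Var S(f)\le1,\quad\|f\|_q\le\Theta k^{-1},\quad\|f_1\|_q\le\Theta k^{-3/2},\quad\big\|\,\|F\|_\op\big\|_q\le\Theta k^{-1/4}.
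\]
\end{definition}

In this subsection we assume $1\le\Theta\le k^{1/8}$ and $\delta:=q^2\Theta k^{-1/4}\le1$.

\begin{proposition}\label{conc}
Let $f,f'$ be $\Theta$-flat. Then $\|R_a(f)\|_q\le K\Theta\sqrt{q/k}$ and $\|S(f)\|_q\le Kq$. Each of the sums
\[
\sum_aR_a(f)R_a(f'),\qquad\sum_a\Delta_a(f)\Delta_a(f'),\qquad\sum_{a<b}f_{ab}f'_{ab}
\]
differs from its mean by at most $K\delta$ in $L^{q/2}$.
\end{proposition}

\begin{proof}
Given $Y_a$, the variable $R_a-(k-1)f_1(Y_a)$ is a centered i.i.d.\ sum. So the first bound follows from Lemma \ref{mom}(1).

The kernels $(f\pm f')/2$ are $\Theta$-flat, so by polarization we may take $f'=f$. Let $W$ be one of the vectors $(R_a)$, $(\Delta_a)$, $(f_{ab})_{a<b}$, and let $V$ be its Euclidean norm. Then $EV^2\le4$. Let $W^{(i)}$ result from resampling the $i$-th of the $2k$ variables $Y_a,Y_a'$, and let $J$ be the matrix with columns $W-W^{(i)}$. If $e$ is a unit vector with $\langle e,W\rangle=V$, then $V-V^{(i)}\le\langle e,W-W^{(i)}\rangle$. So Lemma \ref{mom}(3) applies with $\Lambda=\|J\|_\op$.

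Form $F$ from the $2k$ variables and their $2k$ copies. For the first two choices of $W$, the matrix $J$ consists of at most two diagonal parts and a signed sum of at most four $k\times k$ submatrices of $F$ with their diagonals deleted. Each entry of the diagonal parts is a difference of two variables distributed as $R_1$. Deleting a diagonal at most doubles the operator norm. For the third choice, each row of $J$ has at most two nonzero entries and each column has norm at most $2\|F\|_\op$, so $\|J\|_\op\le3\|F\|_\op$.

In all cases $\|\Lambda\|_q\le K\sqrt q\,\Theta k^{-1/4}$, hence $\|V-EV\|_q\le K\delta$. Now use
\[
V^2-EV^2=2(V-EV)EV+(V-EV)^2-\Var V.
\]
Finally, Lemma \ref{mom}(3) with $\Lambda^2=\sum_a\Delta_a^2$ gives $\|S(f)\|_q\le Kq$.
\end{proof}

\begin{proposition}\label{gauss}
Let $f^1,\ldots,f^N$ be $\Theta$-flat with $2N\le e^q$, and let $S=(S(f^u))_{u\le N}$. Let $G$ be a centered Gaussian vector with variances at least $1/5$, whose covariances differ from those of $S$ by at most $\delta$. Then
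\[
\rho(S,G)\le Kq^{3/2}\delta^{1/4}.
\]
The same bound holds if $S$ is instead a centered Gaussian vector with covariances within $\delta$ of those of $G$.
\end{proposition}

\begin{proof}
After adding the kernels $-f^u$, it suffices to treat the sets $\{y\le x\}$ in a dimension of at most $e^q$. Let $\gamma\ge1$, and let $\chi$ be a fixed smooth function decreasing from $1$ on $(-\infty,0]$ to $0$ on $[1,\infty)$. Put
\[
\varphi(y)=\chi\Big(\log\sum_ue^{\gamma(y_u-x_u)}-q\Big).
\]
Then $\mathds 1_{\{y\le x\}}\le\varphi(y)\le\mathds 1_{\{y\le x+(q+1)/\gamma\}}$. For $j\le3$, the absolute values of all partial derivatives of order $j$ sum to at most $K\gamma^j$ at every point.

For a kernel $f$ put $\tilde f(x,y)=f_1(x)+f_1(y)+f_2(x,y)/2$. Then $\tilde f/5$ is $\Theta$-flat whenever $f$ is. To see this, bound the operator norm of the matrix of $f_1(x)+f_1(y)$ by its Frobenius norm. If $E_a$ integrates out $Y_a$, then $\sum_a(S(\tilde f)-E_aS(\tilde f))=S(f)$. Since $Y_a$ and $Y_a'$ are exchangeable, it follows that
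\begin{equation}\label{stein}
E[S_u\,g(S)]=\frac12\sum_aE\big[\Delta_a(\tilde f^u)\big(g(S)-g(S-\Delta_a)\big)\big]
\end{equation}
for square integrable $g(S)$, where $\Delta_a=(\Delta_a(f^u))_u$. Put $\tau_{uu'}=\frac12\sum_a\Delta_a(\tilde f^u)\Delta_a(f^{u'})$. Taking $g(y)=y_{u'}$ shows $E\tau_{uu'}=\Cov(S_u,S_{u'})$. By Proposition \ref{conc},
\[
E\max_{u,u'}|\tau_{uu'}-\Cov(G_u,G_{u'})|\le K\delta.
\]

Take $G$ independent of everything else and let $W_t=\sqrt t\,S+\sqrt{1-t}\,G$. Gaussian integration by parts, (\ref{stein}) and Taylor's formula yield
\[
\frac d{dt}E\varphi(W_t)=\frac12\sum_{u,u'}E\big[(\tau_{uu'}-\Cov(G_u,G_{u'}))\,\partial_{uu'}\varphi(W_t)\big]+r_t,
\]
where
\[
|r_t|\le K\gamma^3\sum_aE\big[\max_u|\Delta_a(\tilde f^u)|\max_u\Delta_a(f^u)^2\big]\le K\gamma^3q^{3/2}\Theta^3k^{-1/2}\le K\gamma^3\delta.
\]
So $|E\varphi(S)-E\varphi(G)|\le K\gamma^3\delta$, and Lemma \ref{naz} gives $\rho(S,G)\le K(\gamma^3\delta+q^{3/2}/\gamma)$. Choose $\gamma=\delta^{-1/4}$. If $S$ is Gaussian, the same formula holds with $\tau=\Cov(S)$ and $r_t=0$.
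\end{proof}

\subsection{Moment Inequalities for Close Pairs}

From now on $q=20\log n$, so that $q^4\le Kw$. Fix an admissible $r$ and write $C=C(r)$ and $M=\sup_x\mu_r(x)$. By (\ref{range}), $n\ge k^{10}$.

A number is called \emph{negligible} if its modulus is at most $n^K\exp(-\log^3n)$. A random variable which is bounded by $n^K$ and has negligible $L^1$ norm has $L^q$ norm at most $n^{-100}$. Since $M\ge C\ge n^{-2}$, such errors are absorbed by all bounds below.

\begin{lemma}\label{coup}
Let $A_1,\ldots,A_j\subset\{1,\ldots,n\}$ satisfy $\min A_{i+1}-\max A_i>w$. There are independent vectors $(\tilde X_t)_{t\in A_i}$, distributed as $(X_t)_{t\in A_i}$, such that $\max_t|X_t-\tilde X_t|\le\varepsilon/2$ outside an event of negligible probability.

For $s,t$ in different sets, replacing $X_s,X_t$ by $\tilde X_s,\tilde X_t$ changes $h_r$, $h^{(1)}$ and $h^{(2)}$ negligibly in $L^1$. The same holds if one argument is a further independent variable with law $\mu$.
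\end{lemma}

\begin{proof}
Let $X_t^{(m)}=E(X_t|\mathcal F_{t-m}^{t+m})$. Apply Lemma \ref{berbee} to $V_i=(X_t^{(m)})_{t\in A_i}$ with $\beta=\beta(m)$. Given the $\tilde V_i$, draw the new vectors independently from the conditional laws of $(X_t)_{t\in A_i}$ given $V_i=\tilde V_i$. By Markov's inequality, the exceptional probability is at most $n\beta(m)+8na_m/\varepsilon$.

Outside the exceptional event, $h_r$ changes only if $|\tilde X_s-\tilde X_t|\in(r-\varepsilon,r+\varepsilon]$, and $h^{(1)}$ changes by at most $\mu_{r+\varepsilon}(\tilde X_s)-\mu_{r-\varepsilon}(\tilde X_s)$. Now use (\ref{shell}).
\end{proof}

Let $(X_t')$ be an independent copy of $(X_t)$, and put $Y=(X_1,\ldots,X_p)$, $Y'=(X_1',\ldots,X_p')$ and
\[
T(Y)=\sum_{i\le p}h^{(1)}(X_i),\qquad Q(Y,Y')=\sum_{i,j\le p}h^{(2)}(X_i,X_j').
\]
The number of close pairs between $Y$ and $Y'$ is $p^2C+pT(Y)+pT(Y')+Q(Y,Y')$. If the blocks were independent, then by (\ref{o1}) the variance of $\hat C_n(r)$ would be
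\[
v^2=v^2(r)=\frac{4ET^2}{kp^2}+\frac{EQ^2}{\nu p^2}.
\]

\begin{lemma}\label{key}
We have $C/n^2\le v^2\le KwC^{3/2}/n$ and
\begin{equation}\label{degree}
1+nM\le Kk^{-3/2}n^2v.
\end{equation}
\end{lemma}

\begin{proof}
A ball of radius $r$ around $x$ is covered by $5^d$ balls of radius $r/2$. One of them, say $B$, has $\mu(B)\ge5^{-d}\mu_r(x)$, and $\mu_r\ge\mu(B)$ on $B$. Hence
\begin{equation}\label{clique}
M^2\le KC,\qquad M^3\le K\int\mu_r^2\,d\mu,\qquad\int\mu_r^2\,d\mu\le MC\le KC^{3/2}.
\end{equation}

Expand $EQ^2$ into the terms $E[h^{(2)}(X_i,X_j')h^{(2)}(X_{i'},X_{j'}')]$. If $|i-i'|>w$ or $|j-j'|>w$, the term is negligible by Lemma \ref{coup} and degeneracy. At most $p^2(2w+1)^2$ terms remain, and each is at most $C$.

We have $\|h_r\|_2=C^{1/2}$, and $\|h_r-h^{(2)}\|_2\le KC^{3/4}$ by (\ref{clique}). So replacing $h^{(2)}$ by $h_r$ changes each remaining term by at most $KC^{5/4}$. After this replacement all these terms are nonnegative, and the $p^2$ diagonal ones equal $C$. As $w^2C^{1/4}\to0$,
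\[
p^2C/2\le EQ^2\le Kp^2w^2C.
\]

Similarly, $\Cov(\mu_r(X_i),\mu_r(X_j))$ is negligible for $|i-j|>w$, and it always lies between $-C^2$ and $\int\mu_r^2\,d\mu$. Therefore
\[
p\Big(\int\mu_r^2\,d\mu-KwC^2\Big)\le ET^2\le KpwC^{3/2}.
\]
Since $kp\sim n$, $n^2/3\le\nu\le n^2/2$ and $n\sqrt C\ge k^5\ge w$, the bounds for $v^2$ follow.

The last display and (\ref{clique}) also give $M^3\le K(nv^2+wC^2)$. Using $n^2v\ge n\sqrt C\ge k^5$, we conclude that
\[
\frac{1+nM}{n^2v}\le K\big((n^2v)^{-1/3}+w^{1/3}C^{1/6}\big)\le Kw^{1/3}k^{-5/3}\le Kk^{-3/2}.\qedhere
\]
\end{proof}

The sequence $h^{(1)}(X_i)$ may be close to a coboundary. We therefore need a bound for $T$ in terms of its true variance.

\begin{lemma}\label{lin}
$\|T\|_q\le Kq(\|T\|_2+wM)$.
\end{lemma}

\begin{proof}
We follow the stopping arguments of Ottaviani and Hoffmann-J{\o}rgensen. Let $V_j=\sum_{i\le j}h^{(1)}(X_i^{(m)})$. By (\ref{shell}), $\|V_p-T\|_1$ is negligible. The summands are stationary and bounded by $M$, and their absolute regularity coefficient at lag $w$ is at most $\beta(m)$. Put
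\[
u=\max_{j\le p}\|V_j\|_2+(w+1)M,\qquad\pi(t)=P\big(\max_{j\le p}|V_j|>t\big).
\]
Decompose according to the first $j$ with $|V_j|>t$. The overshoot and the next $w$ summands contribute at most $u$. The later summands are independent of this event up to an error $\beta(m)$. Thus
\[
\pi(t+6u)\le\pi(t)\pi(5u)+p\beta(m).
\]

For $t=5u$, the later summands up to time $p$ have a sum of modulus at most $2u$ with probability at least $3/4$, and in that case $|V_p|>2u$. So $\frac34\pi(5u)\le\frac14+p\beta(m)$, which gives $\pi(5u)\le1/2$. By induction, $\pi(6iu)\le2^{-i}+2p\beta(m)$. Since $|V_p|\le p$, this yields $\|V_p\|_q\le Kqu$.

Finally, $E[V_j(V_p-V_{\min(j+w,p)})]$ is negligible, so $\|V_j\|_2\le\|V_p\|_2+KwM$.
\end{proof}

\begin{lemma}\label{deg}
For any array $c$ supported on $1\le i<j\le n$ with $j-i>w$, and any square integrable $g(Y')$,
\begin{align}
\Big\|\sum c_{ij}h^{(2)}(X_i,X_j)\Big\|_q&\le Kq^2w^2\big(\sqrt C\|c\|_2+(1+nM)\|c\|_\infty\big),\label{d1}\\
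\|Q\|_q&\le Kq^2w^2\big(p\sqrt C+1+nM\big),\label{d2}\\
\big\|E[Q(Y,Y')g(Y')\,|\,Y]\big\|_q&\le Kqw^2(1+nM)\|g\|_2.\label{d3}
\end{align}
\end{lemma}

\begin{proof}
We have $\|h^{(2)}\|_\infty\le2$, $\|h^{(2)}\|_2\le\sqrt C$ and $\|h^{(2)}(x,\cdot)\|_2\le2\sqrt M$. By Schur's test, the integral operator of $h_r$ on $L^2(\mu)$ has norm at most $M$. The operator of $h^{(2)}$ is its compression to the centered functions, so it obeys the same bound.

Mark the integers independently with probability $1/w$. Let $A$ be the set of marked points with no other mark within distance $w$. For $j-i>w$ we have $\pi_{ij}=P(i,j\in A)\ge1/(Kw^2)$. The sum in (\ref{d1}) is the average over $A$ of
\[
\sum_{i,j\in A}\frac{c_{ij}}{\pi_{ij}}h^{(2)}(X_i,X_j).
\]
For fixed $A$, Lemma \ref{coup} lets us replace the $X_i$, $i\in A$, by independent variables. Lemma \ref{mom}(2) and Minkowski's inequality then prove (\ref{d1}). For (\ref{d2}), take the indicator of $B_1\times B_2$ as $c$ and apply Lemma \ref{coup} to these two blocks.

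For (\ref{d3}), split $Q$ into $(w+1)^2$ parts according to the residues of $i$ and $j$ modulo $w+1$. In each part, use Lemma \ref{coup} to replace the $X_i$ by i.i.d.\ $\xi_i$ and the $X_j'$ by i.i.d.\ $\xi_j'$, keeping $(Y,\xi)$ independent of $(Y',\xi')$. By the Cauchy--Schwarz inequality the error is at most $n^{-100}\|g\|_2$. It remains to bound $\sum_i\psi(\xi_i)$, where
\[
\psi(x)=E\Big[g(Y')\sum_jh^{(2)}(x,\xi_j')\Big].
\]
This function is centered, and $\|\psi\|_\infty\le2\sqrt{pM}\|g\|_2$.

For $\phi\in L^2(\mu)$, the variables $\int\phi(x)h^{(2)}(x,\xi_j')\,d\mu(x)$ are independent and centered, with $L^2$ norm at most $M\|\phi\|_2$. By duality, $\|\psi\|_2\le\sqrt p\,M\|g\|_2$. Lemma \ref{mom}(1) now gives
\[
\Big\|\sum_i\psi(\xi_i)\Big\|_q\le Kq(pM+\sqrt{pM})\|g\|_2\le Kq(1+nM)\|g\|_2.\qedhere
\]
\end{proof}

\section{Proofs of the Theorems}

\subsection{Gaussian Approximation for Correlation Sums}

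Let $Y_1,\ldots,Y_k$ be the independent blocks that Lemma \ref{coup} provides for $B_1,\ldots,B_k$. Define the kernel
\[
f^r(y,y')=\frac{pT(y)+pT(y')+Q(y,y')}{\nu v(r)}.
\]
Then $\Var S(f^r)=1$.

\begin{lemma}\label{flat}
The kernel $f^r$ is $w^3$-flat, and
\begin{equation}\label{approx}
\|C_n(r)-C-vS(f^r)\|_q+\|Q_n(r)-vS(f^r_2)\|_q\le w^3k^{-1/2}v.
\end{equation}
\end{lemma}

\begin{proof}
Write $f=f^r$. By (\ref{o1}), $\|f_1\|_2\le Kk^{-3/2}$. Lemmas \ref{key}, \ref{lin} and \ref{deg} therefore give, with $\theta=Kq^2w^2$,
\[
\|f_1\|_q\le\theta k^{-3/2},\quad\|f\|_q\le\theta k^{-1},\quad\|E[f_2(Y,Y')g(Y')|Y]\|_q\le\theta k^{-3/2}\|g\|_2.
\]
Consider $\Xi=E[f(Y_1,Y_3)f(Y_2,Y_3)|Y_1,Y_2]$ and decompose the first factor. Use H\"older's inequality for the two terms with $f_1$. For the term with $f_2$, use the third bound with $g=f(Y_2,\cdot)$, conditionally on $Y_2$. This gives $\|\Xi\|_{q/2}\le3\theta^2k^{-5/2}$.

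For $a\ne b$, the entry $(F^2)_{ab}$ is, given $Y_a$ and $Y_b$, a sum of fewer than $4k$ i.i.d.\ terms whose conditional mean is distributed as $\Xi$. By Lemma \ref{mom}(1), $\|(F^2)_{ab}\|_{q/2}\le K\sqrt q\,\theta^2k^{-3/2}$. Also $\|(F^2)_{aa}\|_{q/2}\le4\theta^2/k$. Since $\|F\|_\op^4\le\sum_{a,b}(F^2)_{ab}^2$, we obtain
\[
\big\|\,\|F\|_\op\big\|_q\le Kq^{1/4}\theta k^{-1/4}.
\]
As $Kq^{1/4}\theta\le w^3$, the kernel is $w^3$-flat.

By Lemma \ref{coup}, it suffices for (\ref{approx}) to compare the linear and the degenerate parts of $C_n(r)$ with those of $\hat C_n(r)$. The coefficient of $h^{(1)}(X_i)$ in $C_n(r)$ is $2/n+O(w/n^2)$. In $\hat C_n(r)$ it is $2/n+O(kw/n^2)$, except for at most $k(w+1)$ indices where it is zero. So the linear parts differ by at most $KkwM/n$, which is at most $Kwk^{-1/2}v$ by (\ref{degree}).

The degenerate parts differ by a sum as in (\ref{d1}), with $\|c\|_\infty\le K/n^2$ and $\|c\|_1=2(1-\nu/\binom{n-w}2)\le K/k$. Thus $\|c\|_2\le K/(n\sqrt k)$. By Lemma \ref{key}, this sum has $L^q$ norm at most $Kq^2w^2k^{-1/2}v$.
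\end{proof}

Below, Proposition \ref{gauss} is always used with $\Theta=w^4$. Then
\[
\delta=q^2w^4k^{-1/4}\le k^{-1/8},\qquad q^{3/2}\delta^{1/4}\le k^{-1/80}.
\]
Proposition \ref{conc} is used with $\Theta=w^3$, so its error terms are $o(\delta)$.

\begin{proof}[Proof of Theorem \ref{th1}]
By (\ref{approx}), uniformly in $r,r'\in\RR$,
\begin{equation}\label{covs}
\begin{aligned}
\Gamma(r,r')/(v(r)v(r'))&=\Cov(S(f^r),S(f^{r'}))+o(\delta),\\
\Gamma_2(r,r')/(v(r)v(r'))&=\Cov(S(f_2^r),S(f_2^{r'}))+o(\delta).
\end{aligned}
\end{equation}
In particular $\sigma(r)/v(r)\to1$ uniformly, and (\ref{varb}) follows from Lemma \ref{key}.

Let $G\sim N(0,\Gamma)$. By Proposition \ref{gauss}, the distance between $(S(f^r))_r$ and $(G(r)/v(r))_r$ is at most $Kk^{-1/80}$. By (\ref{approx}) and Markov's inequality,
\[
\max_{r\in\RR}\Big|\frac{C_n(r)-C(r)}{v(r)}-S(f^r)\Big|\le3w^3k^{-1/2}
\]
with probability at least $1-n^{-18}$. Lemma \ref{naz}, applied to the vector $(\pm G(r)/v(r))_r$, shows that this perturbation adds at most $Kk^{-1/80}$ to the distance.
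\end{proof}

\subsection{Bootstrap for Correlation Sums}

\begin{proof}[Proof of Theorem \ref{th2}]
Outside an event of negligible probability, for all $a\ne b$ and $r\in\RR$,
\begin{equation}\label{hat}
\frac{\hat H_{ab}(r)}{\nu v(r)}=f^r_{ab}-\tbinom k2^{-1}S(f^r).
\end{equation}
A random variable exceeds three times its $L^{q/2}$ norm with probability at most $n^{-10}$. So outside an event of probability $Kn^{-6}$, the bounds of Proposition \ref{conc} hold pointwise, up to constants, for all $r,r'\in\RR$. The same is true of the flatness bounds for the entries and the operator norm of $(f^r_{ab})_{a,b\le k}$. We work on this good event. All conclusions concern only the data, so by the Borel--Cantelli lemma they hold almost surely for large $n$.

\emph{Covariances.} Write $f,f',v,v'$ for the quantities belonging to $r$ and $r'$. By (\ref{hat}),
\begin{align*}
\hat A(r,r')/(vv')&=\sum_aR_a(f)R_a(f')-\tfrac4kS(f)S(f'),\\
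\hat B(r,r')/(vv')&=\sum_{a<b}f_{ab}f'_{ab}-\tbinom k2^{-1}S(f)S(f').
\end{align*}
The subtracted terms are $O(q^2/k)$. By (\ref{o1}), $E\sum_{a<b}f_{ab}f'_{ab}=\Cov(S(f_2),S(f_2'))+O(1/k)$. Proposition \ref{conc}, (\ref{o2}) and (\ref{covs}) now give, uniformly,
\begin{equation}\label{AB}
\hat A=\Gamma+\Gamma_2+o(\delta vv'),\qquad\hat B=\Gamma_2+o(\delta vv').
\end{equation}
This proves (\ref{b1}). Since $\Gamma$ is a competitor in the minimization defining $\tilde\Gamma$, also $\tilde\Gamma=\Gamma+o(\delta vv')$. The last statement of Proposition \ref{gauss} and Theorem \ref{th1} yield (\ref{b3}).

\emph{The plug-in bootstrap.} Given the data, consider the kernels $f^{\star r}(a,b)=\hat H_{ab}(r)/(2\nu v(r))$ under the uniform law on $\{1,\ldots,k\}$. They have mean zero, and $S(f^{\star r})=T_n^\star(r)/(2v(r))$. Counting pairs with one or two common indices and using (\ref{AB}), we get
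\[
\Cov^\star(T_n^\star(r),T_n^\star(r'))=\frac{(k-1)(k-2)}{k^2}\hat A+\frac{k-1}k\hat B=\Gamma+2\Gamma_2+o(\delta vv').
\]
In particular $\Var^\star S(f^{\star r})\le3/4+o(1)$.

The centering term in (\ref{hat}) is $O(q/k^2)$. Hence $|f^{\star r}|\le Kw^3/k$ and $|f^{\star r}_1|\le K\sqrt q\,w^3k^{-3/2}$, and the $k\times k$ matrix of $f^{\star r}$ has norm at most $Kw^3k^{-1/4}$.

Evaluating $f^{\star r}$ at $4k$ random indices multiplies this norm by at most the largest multiplicity of an index. Each multiplicity is binomial with mean $4$, so the largest has $L^q$ norm at most $Kq$. Thus $f^{\star r}$ is $w^4$-flat, and Proposition \ref{gauss} proves (\ref{b2}).

\emph{The band.} Let $\Psi_n$ be the distribution function of $\max_r|G(r)|/\sigma(r)$, where $G\sim N(0,\Gamma)$. It has Lipschitz constant $K\sqrt q$ by Lemma \ref{naz}, and $1-\Psi_n(t)\le2n^2e^{-t^2/2}$. So multiplying its argument by $1+O(k^{-1/8})$ changes it by $o(1)$, uniformly.

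By (\ref{b1}) and Theorem \ref{th1}, the distribution function of $\max_r|C_n(r)-C(r)|/\hat\sigma(r)$ is therefore $\Psi_n+o(1)$. By (\ref{b3}), the same holds almost surely for the conditional distribution function of $\max_r|G_n^\star(r)|/\hat\sigma(r)$. For each small $\epsilon>0$, the quantile $c^\star$ thus lies eventually between the $(1-\alpha\mp\epsilon)$-quantiles of $\Psi_n$. This gives (\ref{band}).
\end{proof}

\subsection{Inference for the Correlation Dimension}

Constants may now depend on the parameters in (\ref{scal}). Summing (\ref{scal}) over $j$ gives $C(\lambda^j)\asymp\lambda^{jD}$. By (\ref{varb}), admissible radii satisfy
\begin{equation}\label{rel}
(2n^2C(r))^{-1/2}\le\sigma(r)/C(r)\le K\sqrt w\,(n^2C(r))^{-1/4}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th3}]
For a large constant $K_0$, let $\RR$ consist of the $\lambda^j$ with $t_n/K_0\le n^2C(\lambda^j)\le K_0t_n$. These are boundedly many admissible radii, and $C_n/C\to1$ on them in probability. Let $r_U$ be defined like $\hat r$, with $C$ in place of $C_n$. Since $C_n$ is monotone and $U$ has a bounded density, $P(\hat r=r_U)\to1$. As $r_U$ is independent of the data, it suffices to treat deterministic sequences $r=r_n$ with $r,\lambda r\in\RR$. Put
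\[
W=\frac{C_n(\lambda r)}{C(\lambda r)}-\frac{C_n(r)}{C(r)},\qquad s^2=\Var W,\qquad e_n=\frac{\sigma(r)}{C(r)}+\frac{\sigma(\lambda r)}{C(\lambda r)}.
\]
By (\ref{rel}), $t_n^{-1/2}/K\le e_n\le K\sqrt w\,t_n^{-1/4}\le k^{-2}$. The condition on $\kappa$ gives $r^\eta\le K(t_n/n^2)^{\eta/D}=o(e_n/\log^2n)$. Expanding the logarithms and using (\ref{scal}),
\[
(\hat D(r)-D)\log\lambda=W+O_P(e_n^2)+O(r^\eta)=W+o_P(e_n/\log^2n).
\]
By (\ref{b1}), $\hat e(r)/e_n\to1$ in probability and $\hat s(r)=s+o_P(e_n/\log^2n)$. This proves the statement on the length.

By (\ref{approx}), $W=S(f)+o(e_n/\log^2n)$ in $L^2$, where $f$ is a linear combination of $f^r$ and $f^{\lambda r}$ with coefficients $O(e_n)$. Along a subsequence with $s\le e_n/\log^2n$, the coverage tends to $1$ by Chebyshev's inequality.

Along a subsequence with $s>e_n/\log^2n$, the kernel $f/\sqrt{\Var S(f)}$ is $w^4$-flat, because $Kw^3\log^2n\le w^4$. So $W/s\to N(0,1)$ by Proposition \ref{gauss}, and the coverage is at least $1-\alpha-o(1)$. Under the condition on the correlation we have $s\ge e_n/K$. The term $\hat e/\log n$ is then $o_P(s)$, and the coverage tends to $1-\alpha$.
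\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
1. Take $k=w^{40}$ and $r_n=n^{-2/(D+4\eta)}$. The boundedly many radii $\lambda^j$ within a fixed factor of $r_n$ have $n^2C(\lambda^j)\asymp r_n^{-4\eta}$ and are admissible. By (\ref{rel}) and (\ref{approx}), $\|C_n/C-1\|_2\le K\sqrt w\,r_n^\eta$ at these radii.

Since $C_n(r)r^{4\eta}$ is monotone in $r$, the radii $\tilde r$ and $\lambda\tilde r$ are among them with probability tending to one, if the fixed factor is large. The bias is $O(r_n^\eta)$ by (\ref{scal}), and $\sqrt w\le K\log^2n$. All constants are uniform as stated.

2. We adapt the construction of Hall and Welsh \cite{hal}. For $u,u'>0$ with $u+u'<d$, scaling gives
\[
\iint_{|x-y|\le r}|x|^{u-d}|y|^{u'-d}\,dx\,dy=b(u,u')\,r^{u+u'},
\]
where $b$ is finite, positive and continuous. Suppose that $2u+\eta<d$ and that a density satisfies
\begin{equation}\label{dens}
\psi(x)=c_\psi|x|^{u-d}\big(1+O(\min\{1,|x|^\eta\})\big),\qquad x\in\R^d.
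\end{equation}
The scaling formula with $u'=u$ and with $u'=u+\eta$ gives $C(r)=c_\psi^2b(u,u)r^{2u}(1+O(r^\eta))$. So (\ref{scal}) holds with dimension $2u$.

For small $t>0$ put $\theta=t^\eta$, and define densities
\[
\psi_0(x)\propto|x|^{D/2-d}\mathds 1_{\{|x|\le1\}},\qquad\psi_1(x)\propto\psi_0(x)\min\{1,|x|/t\}^\theta.
\]
Then $\psi_0$ satisfies (\ref{dens}) with $u=D/2$. On the unit ball, $\psi_1(x)$ is proportional to $|x|^{D/2+\theta-d}\min\{1,t/|x|\}^\theta$. For $|x|\ge t$ we have
\[
1-(t/|x|)^\theta\le\theta\log(|x|/t)\le|x|^\eta/\eta.
\]
So $\psi_1$ satisfies (\ref{dens}) with $u=D/2+\theta$, with constants uniform in small $t$.

Both densities are bounded in $L^a$ for some $a>1$. By H\"older's inequality, the left side of (\ref{shell}) is then $O(\varepsilon^{1-1/a})$, so (\ref{shell}) holds.

Under $\psi_0$ we have $P(|X|\le x)=x^{D/2}$ for $x\le1$. Hence the $\chi^2$-divergence of $\psi_1$ from $\psi_0$ is at most
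\[
K\theta^2E\big[\log_+^2(t/|X|)\big]\le Kt^{2\eta+D/2}.
\]
Let $t$ be a small multiple of $n^{-2/(D+4\eta)}$. By Pinsker's inequality, the $n$-fold products then have total variation distance at most $1/2$, while the two dimensions differ by $2t^\eta$.
\end{proof}

\end{document}
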